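\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}

\title{One random projection for every labelling:\\ uniform error bounds for compressive linear classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove zero-one risk bounds for linear classifiers learned from randomly projected data that cover all labellings of the inputs, including labellings chosen after the projection has been seen. For one fixed problem and a subgaussian $k\times d$ matrix, Kab\'an and Durrant (2017) bounded the cost of compression by a confidence term plus an average flipping probability, which they estimate by $\exp(-ck\cos^2\theta)$. We show that, for any input distribution, there is a single event of probability $1-Ce^{-ck}$ on which an average of this exponential form bounds the cost for every labelling and every reference halfspace, with no confidence term. For normalized inputs the rows need only be subexponential, and for symmetric i.i.d.\ entries this is necessary. A second bound adapts to the spectrum of the inputs and can require polynomially fewer dimensions than the flipping probability predicts. Finally, for Gaussian matrices, $(2+o(1))\gamma^{-2}\log(1/\epsilon)$ dimensions preserve all problems of margin $\gamma$ up to error $\epsilon$. This is also the number that a single problem can require.
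\end{abstract}

\section{Introduction}

Let $(x_n,y_n)_{n=1}^N$ be independent draws from a distribution $\D$ on $(\R^d\setminus\{0\})\times\{-1,1\}$, and let $R\in\R^{k\times d}$ be a random matrix. A linear classifier $(w,b)\in\R^k\times\R$ acts on the compressed input $Rx$. Its risk, and the best risk available after compression, are
\[
\err(w,b):=\Pr_{\D}[(w^TRx+b)y\le0],\qquad \opt_R(\D):=\inf_{w,b}\err(w,b).
\]
The \emph{compressive ERM classifier} $(\hat h_R,\hat b)$ is any minimizer of the number of training errors among these classifiers. We compare it with a halfspace of the original space, given by a unit vector $h\in\R^d$.

Write $\theta^h_u$ for the angle between $u$ and $h$, and put
\[
\Delta:=C_0\sqrt{\frac{k+1+\log(1/\delta)}{N}},
\]
where $C_0$ is the absolute constant in the VC bound recalled below. Kab\'an and Durrant \cite[Theorem 2.1]{KD17}, building on \cite{DK13}, proved the following for $R$ with i.i.d.\ subgaussian entries. For fixed $\D$ and $h$, with probability at least $1-2\delta$,
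\begin{equation}\label{eq:KD}
\err(\hat h_R,\hat b)\le\frac1N\sum_{n=1}^N\one(h^Tx_ny_n\le0)+F+\min\Big\{\frac{1-\delta}{\delta}F,\sqrt{\tfrac12\log\tfrac1\delta}\Big\}+\Delta .
\end{equation}
Here $F=\frac1N\sum_n\one(h^Tx_ny_n>0)\Pr_R[(Rh)^TRx_ny_n\le0]$ is the average \emph{flipping probability}.

In \eqref{eq:KD} the problem has to be fixed before $R$ is drawn. This is also the setting of the margin arguments in \cite{AV,BBV}, of the journal version \cite{KD20}, and of the later theory of compressive distortion \cite{KR24} and compressive ensembles \cite{RK21}. The last of these obtains high confidence by using many independent projections. A sketch, however, is often computed once and then used for many tasks, some of them suggested by the sketch itself. The proof of \eqref{eq:KD} does not extend to that situation: it tests the single candidate $w=Rh$, and an $h$ that depends on $R$ can have $Rh=0$. One can instead preserve the geometry of the whole data support \cite{Paul,McVay}, but then $k$ depends on its rank or squared Gaussian width, which may be of order $d$.

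We have two aims.
\begin{itemize}
\item The first is to obtain a bound of the type \eqref{eq:KD} for all labellings from one draw of $R$. Section~\ref{sec:upper} does this. The bound has no confidence term for $R$, admits heavier-tailed matrices, and has a variant that detects structure which the angles do not reveal.
\item The second is to find out which features of the new bounds are unavoidable. Section~\ref{sec:lower} treats the projection dimension, the tail assumption and the failure probability.
\end{itemize}
The tools are collected next, and the proofs are in Section~\ref{sec:proofs}.

\subsection{Tools and definitions}

\subsubsection{Random projections}
\begin{definition}\label{def:R}
Let $K\ge1$. A matrix $R\in\R^{k\times d}$ with independent rows $r_1,\dots,r_k$ is \emph{subexponential} if, for all $i$ and all unit vectors $v$,
\[
\E(r_i^Tv)^2=1,\qquad \E\exp(|r_i^Tv|/K)\le2 .
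\]
It is \emph{subgaussian} if in addition $\E\exp((r_i^Tv)^2/K^2)\le2$, and \emph{Gaussian} if its entries are i.i.d.\ $\mathcal N(0,1)$.
\end{definition}
Rescaling $R$ does not change $\opt_R$, so the matrices in \eqref{eq:KD} are covered. Matrices with Laplace entries, or with any isotropic log-concave rows, are subexponential. Throughout, $c>0$ is a sufficiently small constant and $C$ a sufficiently large one. Both depend only on $K$.

\subsubsection{Labellings and the flipping loss}
For a distribution $\mu$ on $\R^d\setminus\{0\}$, let $\mathcal P(\mu)$ be the set of all distributions of $(x,y)$ whose input marginal is $\mu$. We call its members \emph{labellings} of $\mu$. They may be arbitrarily noisy.

For subgaussian $R$, the flipping probability at an acute angle $\theta$ is estimated in \cite{KD17} by an exponential in $-k\cos^2\theta$. We work with the corresponding loss,
\[
\ell_k(\theta):=\one(\cos\theta\le0)+\one(\cos\theta>0)\,e^{-ck\cos^2\theta}.
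\]

\subsubsection{Complexity measures}
The VC bound (see \cite{BM,Ver}) states that, for fixed $R$ and $\D$, with probability at least $1-\delta$ the training error of every $(w,b)$ is within $\Delta$ of its risk.

The Gaussian width of $T\subset\R^d$ is $\omega(T):=\E\sup_{v\in T}g^Tv$, where $g\sim\mathcal N(0,I)$. Gordon's inequality and Gaussian concentration give the following.
\begin{theorem}[Gordon \cite{Gordon}]\label{thm:gordon}
Let $R$ be Gaussian, let $T\subset S^{d-1}$ be compact, and let $t\ge0$. If $\sqrt{k-1}\ge\omega(T)+t$, then $\Pr[T\cap\ker R\ne\emptyset]\le e^{-t^2/2}$.
\end{theorem}
We also use the standard Bernstein, symmetrization, contraction and bounded differences inequalities \cite{Ver}. The normal distribution function $\Phi$ satisfies
\begin{equation}\label{eq:Phi}
\tfrac14e^{-z^2}\le\Phi(-z)\le\tfrac12e^{-z^2/2}\qquad(z\ge0).
\end{equation}

\section{Risk bounds for compressive ERM under all labellings}\label{sec:upper}

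Our main result requires only the input distribution to be fixed in advance.

\begin{theorem}\label{thm:main}
Let $\mu$ be a distribution on $\R^d\setminus\{0\}$. Suppose that $R$ is subgaussian, or that $R$ is subexponential and $\mu$ is supported on the unit sphere. With probability at least $1-Ce^{-ck}$ over $R$,
\begin{equation}\label{eq:main}
\opt_R(\D)\le\E_{\D}\,\ell_k(\theta^h_{xy})\qquad\text{for all }\D\in\mathcal P(\mu)\text{ and all }h\in S^{d-1}.
\end{equation}
Now let $\D\in\mathcal P(\mu)$ be chosen as any measurable function of $R$, and let the training set be drawn from $\D$. Each of the following holds with probability at least $1-\delta-Ce^{-ck}$, for all $h\in S^{d-1}$:
\begin{align}
\err(\hat h_R,\hat b)&\le\frac1N\sum_{n=1}^N\one(h^Tx_ny_n\le0)+\frac1N\sum_{n=1}^N\one(h^Tx_ny_n>0)\,e^{-ck\cos^2\theta^h_{x_n}}+\Delta,\label{eq:emp}\\
\err(\hat h_R,\hat b)&\le\Pr_{\D}[h^Txy\le0]+\E_{\D}\big[\one(h^Txy>0)\,e^{-ck\cos^2\theta^h_x}\big]+2\Delta.\label{eq:pop}
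\end{align}
\end{theorem}

To compare with \eqref{eq:KD}, consider $J$ labellings of $\mu$, each with margin $\gamma$, meaning that $\cos\theta^h_{xy}\ge\gamma$ almost surely for some $h$. Suppose we want compression to cost at most $\epsilon$ on each of them, with confidence $1-\delta$. The dimensions prescribed are
\[
\underbrace{k=O\Big(\frac1{\gamma^2}\log\frac J{\epsilon\delta}\Big)}_{\text{by \eqref{eq:KD} and a union bound}}
\qquad\text{and}\qquad
\underbrace{k=O\Big(\frac1{\gamma^2}\log\frac1\epsilon+\log\frac1\delta\Big)}_{\text{by Theorem \ref{thm:main}}}.
\]
The second does not involve $J$, and it is of smaller order even for $J=1$ when $\gamma$ is small and $\log(1/\delta)\gg\log(1/\epsilon)$.

For subexponential matrices, no estimate of the flipping probability could give this rate. Take Laplace entries and $h,x=(\cos\frac\theta2,\pm\sin\frac\theta2)$ with $\theta$ acute. The sign flips if the first column of $R$ has norm at most $\sqrt{2k}$ and a given entry of the second exceeds $\sqrt{2k}\cot\frac\theta2$ in absolute value. This has probability at least $\frac12\exp(-2\sqrt k\cot\frac\theta2)$, whereas the bound \eqref{eq:main} is exponentially small in $k$.

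We have not optimized $c$, so for one problem and moderate $\delta$ the bound \eqref{eq:KD} can be numerically smaller. Some change to the exact flipping probability is forced, however. Let $R$ be Gaussian, let $d=k+1$, let $\mu$ be uniform on the sphere, and put $y=\operatorname{sign}h^Tx$ with $h\in\ker R$. Then $y$ is independent of $Rx$, so $\opt_R(\D)=1/2$. Yet $h$ makes no errors, and the Gaussian flipping probability is below $1/2$ at every acute angle.

The training inputs can be shared between all the tasks too.

\begin{corollary}\label{cor:shared}
Let $R$ be subexponential, and let $x_1,\dots,x_N$ be i.i.d.\ from $\mu$ and independent of $R$. With probability at least $1-\delta-Ce^{-ck}$, for all $2^N$ choices of labels and all $h\in S^{d-1}$,
\[
\mu\big\{(\hat h_R^TRx+\hat b)\,h^Tx\le0\big\}\le\frac2N\sum_{n=1}^N\one(h^Tx_ny_n\le0)+8\,\E_\mu e^{-ck\cos^2\theta^h_x}+C\Delta .
\]
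\end{corollary}

For Gaussian $R$ and a single margin threshold we can give explicit constants. Here the inputs may also be reweighted after $R$ has been seen.

\begin{theorem}\label{thm:gauss}
Fix $\mu$, a subspace $V\subset\R^d$, and numbers $\gamma>0$, $B\ge1$ and $\epsilon,\delta\in(0,1)$. Let $R$ be Gaussian with
\[
\sqrt{k-1}\ge\sqrt{\dim V}+\gamma^{-1}\sqrt{2\log(2B/\epsilon)}+\sqrt{2\log(1/\delta)}.
\]
With probability at least $1-\delta$, for every $\D$ whose input marginal is at most $B\mu$ and every $h\in S^{d-1}$,
\[
\opt_R(\D)\le\Pr_{\D}\big[h^Txy\le\gamma\operatorname{dist}(x,V)\big]+\epsilon .
\]
\end{theorem}

Theorem~\ref{thm:gauss} is a short application of classical ideas. Its proof uses the dual form of the low $M^*$ estimate \cite{PT,Gordon}; for finite point sets, related approximation results appear in \cite{CP,AK}. Gordon's theorem was applied to the compression of fixed convex classes in \cite{BMR}.

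Theorem~\ref{thm:main} needs more, because it charges each point according to its own angle. If a fraction $q$ of the data lies at margin $\gamma$, then \eqref{eq:main} charges $qe^{-ck\gamma^2}$ for it. A threshold bound charges about $\min\{q,e^{-k\gamma^2/2}\}$. To retain both factors we must approximate $h$ especially well near its own boundary, and this region moves with $h$. We handle that with a Gaussian change of measure borrowed from PAC-Bayesian analysis \cite{LST,Seeger}, applied to the randomness of $R$.

\subsection{Benign structure beyond the angles}

The Gaussian flipping probability depends only on $\cos\theta^h_x=h^Tx/\|x\|$, so every direction of variation in $x$ counts against the learner. The next result replaces $\|x\|^2$ by any smaller quadratic form, subject to a bound on its determinant.

\begin{theorem}\label{thm:struct}
Let $R$ be subexponential. Fix a distribution $\mu$ on $\R^d\setminus\{0\}$ and a symmetric matrix $A$ with $0\prec A\preceq I$ and $\log\det A^{-1}\le ck$. With probability at least $1-Ce^{-ck}$, for every $h\in S^{d-1}$ there is $w\in\R^k$ such that
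\begin{equation}\label{eq:struct}
\mu\big\{(w^TRx)(h^Tx)\le0\big\}\le2\,\E_\mu\exp\Big(-ck\min\Big\{1,\frac{(h^Tx)^2}{x^TAx}\Big\}\Big).
\end{equation}
In particular, the right-hand side bounds $\opt_R(\D)-\Pr_{\D}[h^Txy\le0]$ for every $\D\in\mathcal P(\mu)$.
\end{theorem}

The matrix $A$ may depend on $\mu$, and the learner need not know it. Unlike \eqref{eq:main}, this bound also charges the points that $h$ misclassifies. For one fixed pair $(\D,h)$ that is avoided by conditioning $\mu$ on $h^Txy>0$.

\subsubsection{Examples}
\begin{itemize}
\item \emph{A few dominant directions.} Let $A$ be $\eta^2I$ on a subspace $V$ and the identity on $V^\perp$, where $0<\eta\le1$ and $2\dim V\log(1/\eta)\le ck$. The component of $x$ in $V$ is then shrunk by the factor $\eta$ in the denominator of the cosine, while the numerator is unchanged.
\item \emph{Spectral decay.} Suppose $x_j^2\le\Lambda j^{-\alpha}\|x\|^2$ in some orthonormal basis, where $\alpha>1$. Take $s=\lfloor ck/\alpha\rfloor\ge1$ and $A=\operatorname{diag}(\min\{1,(j/s)^\alpha\})$. Then $\log\det A^{-1}\le\alpha s$ and $x^TAx\le\frac{\Lambda\alpha}{\alpha-1}s^{1-\alpha}\|x\|^2$. Hence all labellings of margin $\gamma$ are preserved up to error $\epsilon$, with confidence $1-\delta$, for
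\begin{equation}\label{eq:decay}
k=O\Big(\big(\gamma^{-2}\log\tfrac1\epsilon\big)^{1/\alpha}+\log\tfrac1{\epsilon\delta}\Big).
\end{equation}
The implied constant depends on $K$, $\Lambda$ and $\alpha$. The Gaussian flipping probability at margin $\gamma$ becomes small only when $k$ is of order $\gamma^{-2}$. Gains from spectral decay were previously obtained for compressive regression in \cite{RK21}.
\end{itemize}

\section{How tight are the bounds?}\label{sec:lower}

\begin{proposition}\label{prop:lower}\leavevmode
\begin{enumerate}
\item[(i)] Let $R$ be Gaussian, and fix $k$, $\gamma\in(0,1)$, $B\ge1$ and $\eta>0$. There are $d$ and $\mu$ such that, with probability at least $1/2$, some $\D$ with margin $\gamma$ and input marginal at most $B\mu$ has
\[
\opt_R(\D)\ge\tfrac14\min\Big\{1,\;2B\,\Phi\big(-\gamma\sqrt{k/(1-\gamma^2)}\big)\Big\}-\eta .
\]
For $B=1$ this $\D$ does not depend on $R$.
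\item[(ii)] Let the entries of $R$ be i.i.d.\ copies of a symmetric variable $\xi$ of variance one. Suppose that, for some $c,C>0$, \eqref{eq:main} holds with probability at least $1-Ce^{-ck}$ for all $k$, all $d$ and all $\mu$ on the sphere. Then $\xi$ has an exponentially decaying tail.
\item[(iii)] For i.i.d.\ random signs and all large $k$, the failure probability of \eqref{eq:main} can be at least $2^{-k}$.
\item[(iv)] Let $\alpha>1$, and let $x\in\R^n$ have coordinates $x_j=s_jj^{-\alpha/2}$ with independent uniform signs $s_j$. Suppose some map of $x$ into $\R^k$, linear or not, allows each label $y=s_j$ to be predicted by a linear classifier with risk at most $1/10$. Then $k\ge n/10$.
\end{enumerate}
\end{proposition}

Fix $\delta<1/2$ and let $\gamma,\epsilon\to0$. Part (i) and Theorem~\ref{thm:gauss} with $V=\{0\}$ show that the worst-case dimension needed by a Gaussian projection is
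\[
(2+o(1))\,\gamma^{-2}\log(B/\epsilon).
\]
For $B=1$ the lower bound uses one fixed problem. Thus serving all labellings costs nothing extra, even in the leading constant. Parts (ii) and (iii) show that the tail assumption and the order of the failure exponent in Theorem~\ref{thm:main} cannot be improved in general. In part (iv) every label has margin at least $n^{-\alpha/2}\sqrt{1-1/\alpha}$. So the power $\gamma^{-2/\alpha}$ in \eqref{eq:decay} is optimal among all representations, including those designed with knowledge of $\mu$.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Approximating all halfspaces from the row space}

Given a subspace $V$, we write $P$ for the orthogonal projection onto $V^\perp$. We start with the usual duality between kernels and row spaces.

\begin{lemma}\label{lem:dual}
Let $\K$ be a symmetric convex neighbourhood of $0$ in $V^\perp$, with gauge $\|u\|_\K=\inf\{t>0:u\in t\K\}$. Let $T=\{v\in S^{d-1}:u^Tv\le1\text{ for all }u\in\K\}$. Then
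\begin{equation}\label{eq:polar}
z^Tv\le\|z-Pz\|+\|Pz\|_\K\qquad(z\in\R^d,\ v\in T).
\end{equation}
If $T\cap\ker R=\emptyset$, then for every $h\in S^{d-1}$ there is $w$ with $R^Tw-h\in\K$.
\end{lemma}
\begin{proof}
For \eqref{eq:polar}, split $z$ as $(z-Pz)+Pz$. Next, suppose that no such $w$ exists for some $h$. Since $\K=-\K$, the point $h$ lies outside the convex set $R^T\R^k+\K$. Hence there is a unit vector $v$ with $(R^Tw+u)^Tv\le h^Tv\le1$ for all $w\in\R^k$ and $u\in\K$. This forces $Rv=0$ and $v\in T$.
\end{proof}

The set $T$ is compact. If it is empty the conclusion holds for every $R$, so below we assume it is not.

\subsubsection{Proof of Theorem \ref{thm:gauss}}
Put $p=\epsilon/B$ and $\bar x=Px/\|Px\|$, with $\bar x=0$ if $Px=0$. On $V^\perp$ define the seminorm
\[
\|u\|_*=\sup\Big\{\int f(x)\,|u^T\bar x|\,d\mu:\ 0\le f\le1/p,\ \int f\,d\mu\le1\Big\}.
\]
The set $E=\{x:|u^T\bar x|>\|u\|_*\}$ has $\mu(E)<p$, since otherwise $f=\one_E/\mu(E)$ would exceed the supremum.

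Let $Z\sim\mathcal N(0,1)$ and choose $t$ with $\Pr[|Z|>t]=p$. For every admissible $f$ we have $f|u^T\bar x|\le ft+p^{-1}(|u^T\bar x|-t)_+$. Therefore
\[
\E\|Pg\|_*\le t+p^{-1}\E(|Z|-t)_+=\E\big[\,|Z|\ \big|\ |Z|>t\,\big]\le\sqrt{2\log(2/p)}.
\]
The last step follows from Jensen's inequality and $\E[e^{\lambda|Z|}\mid|Z|>t]\le2e^{\lambda^2/2}/p$, after optimizing $\lambda$.

Take $\K=\{u\in V^\perp:\|u\|_*\le\gamma\}$. By \eqref{eq:polar}, $\omega(T)\le\sqrt{\dim V}+\gamma^{-1}\sqrt{2\log(2/p)}$. Theorem~\ref{thm:gordon} and Lemma~\ref{lem:dual} show that, with probability at least $1-\delta$, every $h\in S^{d-1}$ has a $w$ with
\[
\mu\big\{|w^TRx-h^Tx|>\gamma\|Px\|\big\}\le p .
\]
This set has $\D$-probability at most $Bp=\epsilon$. Outside it, an error of $(w,0)$ implies $h^Txy\le\gamma\|Px\|$. \qed

\subsubsection{Subexponential matrices}
Let $\varphi(t)=t^2$ for $|t|\le1$ and $\varphi(t)=2|t|-1$ otherwise. This function is even, convex and increasing in $|t|$. The next lemma replaces Gordon's theorem by the small-ball method of Koltchinskii and Mendelson \cite{KM}. That method plays a similar role for Laplace matrices in sparse recovery \cite{DLR}.

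\begin{lemma}\label{lem:global}
There is $a_0=a_0(K)>0$ such that the following holds for $0<a\le a_0$. Let $R$ be subexponential, let $\dim V\le ak$, and let $\nu$ be a finite measure on $\{x:\|Px\|\le2\}$. With probability at least $1-e^{-ak}$, for every $h\in S^{d-1}$ there is $w$ with
\begin{equation}\label{eq:global}
\int\exp\big(ak\,\varphi(w^TRx-h^Tx)\big)\,d\nu\le2\,\nu(\R^d).
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $\nu$ is a probability measure. For $u\in V^\perp$ put $G(u)=\int\exp(ak\varphi(u^Tx))\,d\nu$, and let $\K=\{u\in V^\perp:G(u)\le2\}$. The function $G$ is finite, even and convex, and $G\ge G(0)=1$. Convexity gives $G(u/G(u))\le2$, so
\begin{equation}\label{eq:gauge}
\|u\|_\K\le G(u).
\end{equation}
By Lemma~\ref{lem:dual}, it is enough to bound the probability that $\ker R$ meets $T$.

Let $\psi(t)=\min\{1,|t|\}$. For unit $v$ we have $\E(r_i^Tv)^4\le24K^4$, so the Paley--Zygmund inequality gives $\E\psi(r_i^Tv)\ge\beta:=1/(100K^4)$. Define
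\[
H=\sup_{v\in T}\sum_{i=1}^k\big(\E\psi(r_i^Tv)-\psi(r_i^Tv)\big).
\]
If $\ker R$ meets $T$, then $H\ge\beta k$. Let $S=\sum_is_ir_i$, where the $s_i$ are independent uniform signs. Symmetrization, contraction and \eqref{eq:polar} give
\[
\E H\le2\,\E\sup_{v\in T}S^Tv\le2\,\E\|S-PS\|+2\,\E\|PS\|_\K .
\]
If $a\le\beta^2/64$, then $\E\|S-PS\|\le\sqrt{k\dim V}\le\beta k/8$.

For the other term, set $\tilde S=16PS/(\beta k)$. When $\|Px\|\le2$, Bernstein's inequality gives
\[
\Pr[|\tilde S^Tx|\ge t]\le2e^{-c_1k\varphi(t)}\qquad(t\ge0)
\]
with $c_1=c_1(K)>0$. Integrating this tail, for $a\le c_1/3$ we get $\E G(\tilde S)\le1+2a/(c_1-a)\le2$. By \eqref{eq:gauge}, $\E\|PS\|_\K\le\beta k/8$.

Hence $\E H\le\beta k/2$. Changing one row changes $H$ by at most $1$, so $\Pr[H\ge\beta k]\le e^{-\beta^2k/2}\le e^{-ak}$.
\end{proof}

From now on we fix $a=a(K)\le a_0$. By Bernstein's inequality we can take it small enough that every subgaussian $R$ satisfies
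\begin{equation}\label{eq:norm}
\Pr\big[\|Rx\|/\sqrt k\notin[\tfrac23,\tfrac43]\big]\le2e^{-2ak}\qquad(x\in S^{d-1}).
\end{equation}
We set
\[
\sigma=\frac2{\sqrt{ak}},\qquad c=\frac a{204800}.
\]
We may assume $ak\ge64$, that is $\sigma\le1/4$, since otherwise the claims with probability $1-Ce^{-ck}$ are empty.

\subsubsection{Localization at the decision boundary}
We would like to apply Lemma~\ref{lem:global} to a measure concentrated near the boundary of $h$, but that measure depends on $h$ and so possibly on $R$. We apply it instead near the boundary of a random vector $W$. Failure is so rare that, for every $h$, most noisy copies of $h$ are usable choices of $W$.

\begin{lemma}\label{lem:local}
Let $R$ be subexponential. Let $0\prec A\preceq I$ with $\log\det A^{-1}\le ak/4$, and let $\mu$ be a distribution on $\{x:x^TAx=1\}$. Put
\[
M(h)=\E_\mu\exp\Big(-\frac{\min\{1,(h^Tx)^2\}}{32\sigma^2}\Big).
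\]
With probability at least $1-e^{-ak/2}$, for every $h\in S^{d-1}$ there is $w$ with
\begin{equation}\label{eq:local}
\mu\big\{|w^TRx-h^Tx|>\tfrac12|h^Tx|+2\sigma\big\}\le M(h)/100 .
\end{equation}
\end{lemma}
\begin{proof}
Let $V$ be spanned by the eigenvectors of $A$ with eigenvalue below $1/2$. Then $\dim V\le ak/(4\log2)\le ak$, and $x^TAx=1$ implies $\|Px\|\le\sqrt2$.

\emph{Step 1: one event for $R$.} For $W\in\R^d$ define
\[
d\nu_W(x)=\exp\big(-2\sigma^{-2}\varphi(W^Tx/4)\big)\,d\mu(x).
\]
Let $\mathcal B_R$ be the set of $W$ for which the conclusion of Lemma~\ref{lem:global} fails with $\nu=\nu_W$. Let $\Pi=\mathcal N(0,\sigma^2I)$. By Fubini's theorem, $\E_R\Pi(\mathcal B_R)\le e^{-ak}$. So, with probability at least $1-e^{-ak/2}$,
\[
\Pi(\mathcal B_R)\le e^{-ak/2}.
\]
Fix such an $R$, and then let $h\in S^{d-1}$ be arbitrary.

\emph{Step 2: change of measure.} Let $Q=\mathcal N(h,\sigma^2A)$. In an eigenbasis of $A$, with eigenvalues $\lambda_j\in(0,1]$, a Gaussian integral gives
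\[
\int\Big(\frac{dQ}{d\Pi}\Big)^2d\Pi=\prod_j\frac{\exp\big(h_j^2/(\sigma^2(2-\lambda_j))\big)}{\sqrt{\lambda_j(2-\lambda_j)}}\le\frac{e^{1/\sigma^2}}{\sqrt{\det A}}\le e^{3ak/8}.
\]
By the Cauchy--Schwarz inequality, $Q(\mathcal B_R)\le e^{3ak/16-ak/4}\le e^{-4}<1/2$.

\emph{Step 3: the error for a usable $W$.} Let $W\notin\mathcal B_R$, and take $w$ satisfying \eqref{eq:global} for $\nu_W$ and $h$. Write
\[
m=h^Tx,\qquad \zeta=(W-h)^Tx,\qquad D=w^TRx-m.
\]
Suppose $|D|>|m|/2+2\sigma$ and $|\zeta|\le|m|+4\sigma$. Then $|D|$ exceeds both $|W^Tx|/4$ and $2\sigma$. Since $ak=4\sigma^{-2}$ and $\varphi(2\sigma)=4\sigma^2$,
\[
ak\,\varphi(D)\ge2\sigma^{-2}\varphi(W^Tx/4)+8 .
\]
Together with \eqref{eq:global}, this shows that the left-hand side of \eqref{eq:local} is at most
\[
Y(W):=\mu\{|\zeta|>|m|+4\sigma\}+2e^{-8}\,\nu_W(\R^d).
\]

\emph{Step 4: choosing $W$.} The function $Y$ is defined for all $W$ and does not involve $w$. Under $Q$ we have $\zeta\sim\mathcal N(0,\sigma^2)$ for each $x$. By \eqref{eq:Phi},
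\[
Q\{|\zeta|>|m|+4\sigma\}\le e^{-8}e^{-m^2/(2\sigma^2)}.
\]
If $|\zeta|\le|m|/2$, then $\varphi(W^Tx/4)\ge\varphi(m/8)\ge\min\{1,m^2\}/64$. The opposite event has $Q$-probability at most $e^{-m^2/(8\sigma^2)}$. Hence $\E_Q\nu_W(\R^d)\le2M(h)$, and so $\E_QY\le5e^{-8}M(h)$.

By Markov's inequality, $Y(W)\le10e^{-8}M(h)<M(h)/100$ with $Q$-probability at least $1/2$. By Step~2, some such $W$ lies outside $\mathcal B_R$. Step~3 completes the proof.
\end{proof}

\subsection{Proofs of the risk bounds}

\subsubsection{Proof of Theorem \ref{thm:struct}}
Both sides of \eqref{eq:struct} are unchanged when each $x$ is rescaled, so we may assume $x^TAx=1$. Take $w$ from Lemma~\ref{lem:local}. Outside the set in \eqref{eq:local}, the product $(w^TRx)(h^Tx)$ is positive whenever $|h^Tx|>4\sigma$. Moreover $\mu\{|h^Tx|\le4\sigma\}\le e^{1/2}M(h)$. Finally, $e^{1/2}+1/100<2$ and $1/(32\sigma^2)=ak/128\ge ck$. \qed

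\subsubsection{Proof of Theorem \ref{thm:main}}
The quantity $M(h)$ counts all points near the boundary, whereas \eqref{eq:main} allows no extra charge for those that $h$ misclassifies. We therefore add noise to the classifier. This creates slack at each such point, whatever its label, and the slack pays for the exceptional set.

Apply Lemma~\ref{lem:local} with $A=I$ to the law of $x/\|x\|$. Given $h$, take the resulting $w$ and define a randomized classifier as follows.
\begin{itemize}
\item If $\mu$ is supported on the sphere, use $(w,20\sigma Z)$ with $Z\sim\mathcal N(0,1)$, and put $\rho(x)=20\sigma$.
\item Otherwise $R$ is subgaussian. Use $(w+30\sigma g/\sqrt k,\,0)$ with $g\sim\mathcal N(0,I_k)$. This classifier has no bias, so we may again assume $\|x\|=1$. Put $\rho(x)=30\sigma\|Rx\|/\sqrt k$.
\end{itemize}
In the second case, \eqref{eq:norm} and Markov's inequality show that $\mu\{\rho\notin[20\sigma,40\sigma]\}\le e^{-ak}$ with probability at least $1-2e^{-ak}$. This event does not depend on $h$, and we assume it holds. Since $M(h)\ge e^{-ak/128}$ and $ak\ge64$, we have $e^{-ak}\le M(h)/100$.

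Write $m=h^Tx$ and $t=|m|/\sigma$, so that $M(h)=\E_\mu e^{-t^2/32}$. In both cases the set
\[
U=\big\{x:\ |w^TRx-m|\le|m|/2+2\sigma,\quad 20\sigma\le\rho(x)\le40\sigma\big\}
\]
satisfies $\mu(U^c)\le M(h)/50$. Let $q(x,y)$ be the probability that the randomized classifier errs at $(x,y)$. On $U$ it equals $\Phi(-y\,w^TRx/\rho(x))$. We claim that, for both labels $y$,
\begin{equation}\label{eq:slack}
q(x,y)\le\ell_k(\theta^h_{xy})-\tfrac15e^{-t^2/32}+\tfrac65\,\one(x\notin U).
\end{equation}
For $x\notin U$ the right-hand side is at least $1$. So let $x\in U$.

If $ym\le0$, then $\ell_k=1$ and $-y\,w^TRx\le\frac32|m|+2\sigma$. By \eqref{eq:Phi},
\[
1-q\ge\Phi\Big(-\frac{3t}{40}-\frac1{10}\Big)\ge\frac14\exp\Big(-\frac{9t^2}{800}-\frac1{50}\Big)\ge\frac15e^{-t^2/32}.
\]

If $ym>0$, then $y\,w^TRx\ge|m|/2-2\sigma$, so $q\le\Phi(\frac1{10}-z)$ with $z=t/80$. Our choice of $c$ gives $\ell_k=e^{-z^2/8}\ge e^{-t^2/32}$. For $z\le1/5$ we have $q\le\Phi(\frac1{10})<0.54<\frac45\ell_k$. For $z>1/5$ we have $q\le\Phi(-z/2)\le\frac12\ell_k$. In either case $q\le\ell_k-\frac15\ell_k$, which proves \eqref{eq:slack}.

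Now integrate \eqref{eq:slack} against any $\D\in\mathcal P(\mu)$:
\[
\opt_R(\D)\le\E_{\D}q\le\E_{\D}\ell_k(\theta^h_{xy})-\frac{M(h)}5+\frac65\cdot\frac{M(h)}{50}\le\E_{\D}\ell_k(\theta^h_{xy}).
\]
This is \eqref{eq:main}.

Conditionally on $R$, the training set is i.i.d.\ from $\D$, so the VC bound applies. It gives $\err(\hat h_R,\hat b)\le\opt_R(\D)+2\Delta$, and \eqref{eq:pop} follows. It also gives $\err(\hat h_R,\hat b)\le\opt_R(\D_N)+\Delta$, where $\D_N$ is the empirical distribution. The conditional law of the inputs is $\mu^{\otimes N}$ for every $R$, so their empirical distribution $\mu_N$ is independent of $R$. We may therefore condition on the inputs and apply \eqref{eq:main} to $\mu_N$. Since $\D_N\in\mathcal P(\mu_N)$ whatever the labels are, \eqref{eq:emp} follows. \qed

\subsubsection{Proof of Corollary \ref{cor:shared}}
Let $F_\mu(h)$ and $F_N(h)$ be the means of $e^{-ck\cos^2\theta^h_x}$ under $\mu$ and $\mu_N$. Condition on the inputs and apply Theorem~\ref{thm:struct} with $A=I$ to $(\mu+\mu_N)/2$. For every $h$ we obtain a $w$ such that the set $E=\{(w^TRx)(h^Tx)\le0\}$ satisfies
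\[
\mu(E)+\mu_N(E)\le2F_\mu(h)+2F_N(h).
\]
Take any labels, and let $L$ be the training error of $h$. Both $(w,0)$ and the ERM classifier have training error at most $L+\mu_N(E)$. So the set $E'=\{(\hat h_R^TRx+\hat b)(w^TRx)\le0\}$ has $\mu_N(E')\le2L+2\mu_N(E)$.

For fixed $R$, the sets of the form $E'$ make up a class of VC dimension $O(k)$. Also, $t\mapsto e^{-ckt^2}$ is $\sqrt{ck}$-Lipschitz. The VC and Rademacher bounds \cite{BM} therefore give, with probability at least $1-\delta$ and for all such sets and all $h$,
\[
\mu(E')\le\mu_N(E')+C\Delta,\qquad F_N(h)\le F_\mu(h)+C\Delta.
\]
The set in the statement is contained in $E\cup E'$. Adding the estimates and enlarging $C$ finishes the proof. \qed

\subsection{Proof of Proposition \ref{prop:lower}}
For (i) and (ii), let $\mathbf e_0,\dots,\mathbf e_n$ be the standard basis of $\R^{n+1}$. Put $z_i=\gamma\mathbf e_0+\sqrt{1-\gamma^2}\,\mathbf e_i$ and let $\mu$ be uniform on $\{\pm z_1,\dots,\pm z_n\}$. Given weights $\pi_i$, let $\D$ draw $i$ from $\pi$, draw an independent uniform sign $y$, and set $x=yz_i$. Then $\mathbf e_0$ has margin $\gamma$. The vectors $v_i=Rz_i$ are i.i.d.\ given $g=R\mathbf e_0$, and
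\[
\err(w,b)=\sum_i\pi_i\,\chi_{w,b}(v_i),\qquad \chi_{w,b}(v):=\tfrac12\one(w^Tv\le b)+\tfrac12\one(w^Tv\le-b).
\]
As $n\to\infty$, averages of $\chi_{w,b}(v_i)$ times a fixed bounded function of $v_i$ converge almost surely, uniformly in $(w,b)$, because halfspaces form a VC class.

(i) Let $p$ be the density of $\mathcal N(\gamma g,(1-\gamma^2)I)$, and let $f(v)=\min\{1,p(-v)/p(v)\}$. Choose $\pi_i\propto1+(B-1)f(v_i)$. Then $\pi_i\le B/n$, and $\pi$ is uniform if $B=1$. The measure with density $fp$ is symmetric, with mass $\kappa=2\Phi(-\gamma\|g\|/\sqrt{1-\gamma^2})$. By symmetry, $\int\chi_{w,b}fp\ge\kappa/2$ for all $(w,b)$. Since $\pi_i\ge Bf(v_i)/(n+B\sum_jf(v_j))$,
\[
\liminf_{n\to\infty}\opt_R(\D)\ge\frac{B\kappa}{2(1+B\kappa)}\ge\frac14\min\{1,B\kappa\}.
\]
Finally $\Pr[\|g\|^2\le k]>1/2$, so a large enough $n$ proves the claim.

(ii) Take $\gamma=1/\sqrt2$ and uniform weights. We have $\chi_{w,b}(v)\ge\frac12\one(w^Tv\le0)$, so $w=0$ has risk at least $1/2$ and it suffices to consider unit $w$. With probability at least $3/4$ we have $\|g\|\le2\sqrt k$. Some coordinate of $w$ satisfies $|w_j|\ge k^{-1/2}$, and the contribution of the other coordinates to $w^TR\mathbf e_1$ is symmetric. Thus
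\[
\Pr\big[w^TR\mathbf e_1\le-2\sqrt k\big]\ge\tfrac14\Pr[|\xi|\ge2k].
\]
It follows that $\liminf_n\opt_R(\D)\ge\frac18\Pr[|\xi|\ge2k]$ with probability at least $3/4$. Comparison with \eqref{eq:main} gives $\Pr[|\xi|\ge2k]\le8e^{-ck/2}$ for all large $k$.

(iii) Let $h=(\mathbf e_1-\mathbf e_2)/\sqrt2$ and $x=yh$, with $y$ a uniform sign. With probability $2^{-k}$ the two columns of $R$ coincide. Then $\opt_R(\D)=1/2$, while the right-hand side of \eqref{eq:main} is $e^{-ck}$.

(iv) We may assume $n\ge k$. As $v$ ranges over $\R^k$, the sets $\{j:w_j^Tv+b_j>0\}$ form a class of VC dimension at most $k$. By Sauer's lemma, the vector of the $n$ predictions takes at most $(en/k)^k$ values. By Fano's inequality applied to each coordinate, its mutual information with $(s_1,\dots,s_n)$ is at least
\[
n\big(\log2+0.1\log0.1+0.9\log0.9\big)>n/3.
\]
Hence $k\log(en/k)\ge n/3$, which forces $n\le10k$. \qed

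\section{Conclusions}
A bound of flipping-probability type does not require the labels to be independent of the projection. One draw of $R$ supports every labelling of a given input distribution, except with probability exponentially small in $k$. The gain comes from searching the whole row space of $R$ instead of testing only $Rh$. The same change accommodates subexponential rows and takes advantage of spectral decay.

Two questions remain open. For Gaussian matrices we obtained the sharp exponent for a single margin threshold, but we do not know the best exponent in the loss $\ell_k$ of Theorem~\ref{thm:main}. Our proofs also use independent rows and a small-ball estimate, so fast transforms and very sparse matrices would need a different argument.

\end{document}
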